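# Learning a Gaussian Graphical Model Without Synchronizing It: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Active methods for Gaussian graphical models save measurements by observing only some of the variables at a time. If the graph has degree $d$, groups of $d+1$ variables reveal its edges however ill-conditioned the model is. We ask what it costs to learn the distribution itself when at most $s$ of the $p$ variables can be observed together. Let $\chi$ be the largest variance times the largest precision entry. For $d\ge3$, we show that the optimal number of scalar samples grows as $\chi^2$ when $2\le s\le d$. It grows as $\sqrt\chi$ for every $s$ from $d+1$ up to order $p/(\log p\log\log p)$, although complete samples remove the dependence on $\chi$. A semidefinite program attains the $\sqrt\chi$ rate. The lower bound comes from models of degree three that implement a secret sharing scheme.**

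***Index Terms*—Gaussian graphical models, active learning, density estimation, secret sharing**

## I. Introduction

A Gaussian graphical model describes a large system through a sparse precision matrix. Its graph says which variables interact. To compute likelihoods, simulate the system or flag anomalies, one also needs the distribution.

In sensor networks, neural recordings and protein assays, the expensive step is to observe many variables together. Active algorithms therefore choose which subsets to measure [2], [3]. Zahin and Dasarathy [1] combine this idea with the multiplicative weights method of [4]. Their sample bound contains the square of the condition number $\chi=\sigma_{\max}k_{\max}$, where $\sigma_{\max}$ is the largest variance and $k_{\max}$ is the largest precision entry. Their first round still observes all $p$ variables at once.

If computation is ignored, the graph requires neither a bound on $\chi$ nor a complete sample (see Section IV). One might expect the same of the distribution, since the neighborhood marginals determine it. For directed models this expectation is correct [11]. We show that it fails for undirected models, and we determine by how much.

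**Contributions.** Suppose that each measurement contains at most $s$ variables and that the degree is at most $d\ge3$. The number of scalar samples needed to learn the model in total variation depends on $\chi$ as follows.

| Variables per measurement | Growth in $\chi$ |
|---|---|
| $2\le s\le d$ | $\chi^2$ |
| $d+1\le s\le cp/(\log p\log\log p)$ | $\sqrt\chi$ |
| $s=p$ | none (known [9]) |

The middle row is the main result. For fixed $s>d$, the complexity at accuracy $\epsilon$ is $\Theta(p^2\sqrt\chi/\epsilon^2)$. The two bounds stay within a fixed power of $s$ up to $s=p^{1-o(1)}$. The upper bound rests on a local-to-global inequality for the symmetric Kullback–Leibler divergence. The lower bound holds for adaptive learners that know the graph, even when the degree is three and every edge has normalized strength at least $1/4$.

## II. Preliminaries

**Graph theory.** Let $G=([p],E)$ be an undirected graph. Vertex $i$ has neighborhood $N(i)$, degree $d_i$, and closed neighborhood $\bar N(i)=N(i)\cup\{i\}$. A symmetric matrix is *supported on* $G$ if its off-diagonal entries vanish outside $E$.

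**Gaussian graphical models.** A *model on* $G$ is a law $P=\mathcal N(0,\Sigma)$ whose precision matrix $K=\Sigma^{-1}$ is supported on $G$. Its marginal on a set $S$ is $P_S$. The *strength* of an edge is $\kappa_{ij}=|K_{ij}|/\sqrt{K_{ii}K_{jj}}$. Put
$$\sigma_{\max}=\max_i\Sigma_{ii},\qquad k_{\max}=\max_iK_{ii},\qquad \chi_i=\Sigma_{ii}K_{ii}.$$
Let $A_i$ be the principal submatrix of $\Sigma$ on $\bar N(i)$, and let $\mathbf k_i$ be column $i$ of $K$ restricted to $\bar N(i)$. That column vanishes elsewhere, so $\Sigma K=I$ gives
$$\mathbf k_i=A_i^{-1}e_i. \tag{1}$$
Norms are Euclidean or operator norms unless marked otherwise. The letters $c,C$ denote positive absolute constants.

**Divergences.** The symmetric divergence $J(P,P')=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)$ satisfies
$$2J(P,P')=\operatorname{tr}(K'\Sigma)+\operatorname{tr}(K\Sigma')-2p. \tag{2}$$
By Pinsker's inequality, $J\le\epsilon^2$ implies $\mathrm{TV}\le\epsilon$. If $\mu_j$ are the eigenvalues of $K\Sigma'-I$, then [10, Theorem 1.1] gives
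$$\mathrm{TV}(P,P')\ge\tfrac1{100}\min\Big\{1,\big(\textstyle\sum_j\mu_j^2\big)^{1/2}\Big\}. \tag{3}$$

**Random matrices.** Consider an $n\times m$ matrix of independent standard Gaussians, or of independent uniform signs, with $n\ge m$. With probability at least $1-2e^{-ct^2}$, all its singular values lie in
$$\big[\sqrt n-C\sqrt m-t,\ \sqrt n+C\sqrt m+t\big] \tag{4}$$
by [20, Theorem 5.39].

## III. Related Work

Active recovery of the graph is studied in [1]–[3], with lower bounds in [5]. Misra, Vuffray and Lokhov [6] recover the graph from complete samples with no condition number assumption. Graph recovery under prescribed patterns of partial observation is treated in [7], [8].

For the distribution, Devroye, Mehrabian and Reddad [9] show that $O((p+|E|)/\epsilon^2)$ complete samples suffice, whatever $\chi$ is. The closest local estimators are those of Meng et al. [14], who combine neighborhood likelihoods and bound the parameter error under eigenvalue assumptions. The closest inequalities are the subadditivity of squared Hellinger distance for Bayesian networks [12] and its extensions in [13]. The latter bound $J$ for Markov fields by Wasserstein distances on cliques under a Lipschitz assumption. We know of no earlier result giving the optimal dependence on conditioning when measurements have limited size.

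Our lower bound borrows from cryptography and quantum coding. Writing a product of hidden values as a sum of local products is multiplicative secret sharing [15]. Hiding a value from any small set of wires is probing security [16]. Our tournament identity resembles a multiplication gadget of [17]. The plan of concatenating a code and then sparsifying its checks is due to Bacon, Flammia, Harrow and Shi [18]. The idea of hiding a polynomial's value at a generic point from a fast multiplication circuit is due to Goudarzi, Joux and Rivain [19]. We prove the real-valued versions that we need and turn them into positive definite precision matrices.

## IV. Problem Setup

As in [1], bounds on $\sigma_{\max}$ and $k_{\max}$ are given. After a common rescaling of the variables, the unknown law belongs to
$$\mathcal M(G,\chi)=\{\text{models on }G\text{ with }\sigma_{\max}\le1,\ k_{\max}\le\chi\}.$$
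A learner of *width* $s$ repeatedly selects a set $S$ with $|S|\le s$, pays $|S|$, and receives a fresh sample from $P_S$. It may be randomized and adaptive.

**Definition 1 (Total Sample Complexity at Width $s$).** *Let $N_s=N_s(p,d,\chi,\epsilon)$ be the least budget with the following property. For every graph $G$ on $p$ vertices with degree at most $d$, some learner of width $s$ stays within the budget and, for every $P\in\mathcal M(G,\chi)$, returns a law $\widehat P$ with $\mathrm{TV}(\widehat P,P)\le\epsilon$ with probability at least $2/3$.*

**Problem Statement.** Determine how $N_s$ grows with $\chi$.

The definition gives the learner the graph. When $s>d$ and all edge strengths are at least $\kappa$, this saves only an additive cost independent of $\chi$, by the conditional variance comparison underlying [6].

Indeed, $K_{ii}\operatorname{Var}(X_i\mid X_S)$ equals $1$ if $S\supseteq N(i)$. If $S$ omits a neighbor $j$, it is at least $K_{ii}\operatorname{Var}(X_i\mid X_{[p]\setminus\{i,j\}})\ge1/(1-\kappa^2)$. Least squares residuals have a chi-square law, so $O(d\kappa^{-4}\log p)$ measurements of each set $S\cup\{i\}$ with $|S|\le d$ estimate all these variances to relative error $\kappa^2/10$, with high probability. Then $N(i)$ is the smallest $S$ whose estimate is within a factor $1+\kappa^2/2$ of the minimum.

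## V. Algorithm

Estimates from different neighborhoods disagree where they overlap, and they must be reconciled. By (2), the loss of a candidate is linear in the pair $(K',\Sigma')$. By (1), the coefficients of this linear function can be estimated locally. We minimize the estimated loss with a penalty for leaving the local estimates, and relax $\Sigma'=K'^{-1}$ to $\Sigma'\succeq K'^{-1}$.

Below, $\mathbf k_i'$ and $A_i'$ denote the restrictions to $\bar N(i)$ of column $i$ of $K'$ and of $\Sigma'$.

**Algorithm 1** (Reconciling neighborhood measurements)

**Input:** $G$ and sample sizes $n_i\ge d_i+1$.

1. For each $i$, measure $\bar N(i)$ a total of $n_i$ times and form the empirical second moment matrix $\widehat A_i$.
2. Set $\widehat{\mathbf k}_i=\widehat A_i^{-1}e_i$ and $\rho_i=\|\widehat A_i^{1/2}e_i\|\,\|\widehat A_i^{-1/2}e_i\|$. Define
$$\alpha_i(K')=\frac{\|\widehat A_i^{1/2}(\mathbf k_i'-\widehat{\mathbf k}_i)\|}{\|\widehat A_i^{-1/2}e_i\|},\qquad \beta_i(\Sigma')=\|\widehat A_i^{-1/2}A_i'\widehat A_i^{-1/2}-I\|.$$
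3. Over symmetric $K',\Sigma'$ with $K'$ supported on $G$ and $\begin{pmatrix}K'&I\\ I&\Sigma'\end{pmatrix}\succeq0$, minimize
$$\sum_i\Big[\mathbf k_i'^{\top}\widehat A_ie_i+\widehat{\mathbf k}_i^{\top}A_i'e_i\Big]+\sum_i\rho_i\big[\alpha_i(K')^2+\beta_i(\Sigma')^2\big]. \tag{5}$$

**Output:** $\widehat P=\mathcal N(0,K'^{-1})$.

The constraint is equivalent to $K'\succ0$ and $\Sigma'\succeq K'^{-1}$. On any sublevel set the penalty bounds $K'$ and the diagonal of $\Sigma'$, so a minimizer exists. Step 3 is a semidefinite program of polynomial size with no tuning parameter.

## VI. Theoretical Guarantees

We begin with the inequality that explains the square root. It involves the conditioning of only one of the two models and does not require them to be close.

**Theorem 1 (Local-to-Global Inequality).** *Any two models $P,P'$ on $G$ satisfy*
$$J(P,P')\le\sum_{i=1}^p\sqrt{\chi_i}\;J\big(P_{\bar N(i)},P'_{\bar N(i)}\big),$$
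*where $\chi_i$ is computed from $P$.*

*Proof.* Put $B_i=A_i^{-1/2}A_i'A_i^{-1/2}$. By (1) and (2),
$$\begin{aligned}2J(P,P')&=\sum_ie_i^\top\big(A_i'^{-1}A_i+A_i^{-1}A_i'-2I\big)e_i\\&=\sum_ie_i^\top A_i^{-1/2}\big(B_i+B_i^{-1}-2I\big)A_i^{1/2}e_i.\end{aligned}$$
The middle matrix is positive semidefinite. Its norm is therefore at most its trace, which equals $2J(P_{\bar N(i)},P'_{\bar N(i)})$. The outer vectors have norms $\sqrt{K_{ii}}$ and $\sqrt{\Sigma_{ii}}$. □

**Theorem 2 (Accuracy of Algorithm 1).** *Let $P$ be any model on $G$, and let $n_i\ge C(d_i+1+\log p)$ for all $i$. With probability at least $0.9$,*
$$J(P,\widehat P)\le C\sum_{i=1}^p\frac{(d_i+1)\sqrt{\chi_i}}{n_i}.$$

*Proof.* Let $\widehat F(K',\Sigma')$ be the first sum in (5). Let $F$ be the same sum with $A_i,\mathbf k_i$ in place of their estimates, so that $F(K',\Sigma')=\operatorname{tr}(K'\Sigma)+\operatorname{tr}(K\Sigma')$. Take $(K',\Sigma')$ to be the minimizer. Since $\Sigma'\succeq K'^{-1}$,
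$$\begin{aligned}2J(P,\widehat P)&\le F(K',\Sigma')-F(K,\Sigma)\\&=\widehat F(K',\Sigma')-\widehat F(K,\Sigma)\\&\quad+\sum_i\Big[(\mathbf k_i'-\mathbf k_i)^\top(A_i-\widehat A_i)e_i+(\mathbf k_i-\widehat{\mathbf k}_i)^\top(A_i'-A_i)e_i\Big].\end{aligned}$$
Write $\alpha_i,\beta_i$ for the values at $(K,\Sigma)$, and $\alpha_i',\beta_i'$ for those at the minimizer. The pair $(K,\Sigma)$ is feasible, so
$$\widehat F(K',\Sigma')-\widehat F(K,\Sigma)\le\sum_i\rho_i(\alpha_i^2+\beta_i^2-\alpha_i'^2-\beta_i'^2).$$
For any vector $v$ and matrix $Z$,
$$|v^\top Ze_i|\le\|\widehat A_i^{1/2}v\|\,\|\widehat A_i^{-1/2}Z\widehat A_i^{-1/2}\|\,\|\widehat A_i^{1/2}e_i\|.$$
Hence the $i$th bracket is at most $\rho_i[(\alpha_i'+\alpha_i)\beta_i+\alpha_i(\beta_i'+\beta_i)]$. Using $xy-x^2\le y^2/4$ twice and $2xy\le x^2+y^2$ once, we obtain
$$2J(P,\widehat P)\le\tfrac94\sum_i\rho_i(\alpha_i^2+\beta_i^2).$$

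Let $\eta_i=\|A_i^{-1/2}\widehat A_iA_i^{-1/2}-I\|$. The identity
$$\widehat A_i^{1/2}(\mathbf k_i-\widehat{\mathbf k}_i)=(\widehat A_i^{1/2}A_i^{-1}\widehat A_i^{1/2}-I)\widehat A_i^{-1/2}e_i$$
shows that $\alpha_i\le\eta_i$. If $\eta_i\le1/2$, then also $\beta_i\le2\eta_i$ and $\rho_i\le\sqrt{3\chi_i}$.

By (4), all $\eta_i$ are at most $1/2$ with probability at least $0.95$. On that event $J(P,\widehat P)\le10\sum_i\sqrt{\chi_i}\,\eta_i^2$. Integrating (4) gives $\mathbb E\eta_i^2\le C(d_i+1)/n_i$, and Markov's inequality completes the proof. □

**Theorem 3 (Main Theorem).** *Let $3\le d<p$, $\chi\ge3$ and $0<\epsilon\le1/3000$.*

*(a) If $2\le s\le d$, then*
$$c\,d^{-2}\,\frac{p^2\chi^2}{\epsilon^2}\le N_s\le Cd^4\,\frac{p^2\chi^2}{\epsilon^2}.$$

*(b) If $s\ge d+1$ and $s\,2^{C\sqrt{\log s}}\le p$, then*
$$s^{-C}\,\frac{p^2\sqrt\chi}{\epsilon^2}\le N_s\le Cd^2\,\frac{p^2\sqrt\chi}{\epsilon^2}.$$

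*(c) If $d+1\le s\le cp/(\log p\log\log p)$, the bounds in (b) hold with $s^{-C}$ replaced by a positive number depending only on $s$.*

*The lower bounds in (b) and (c) hold already for models of degree at most three whose edge strengths are all at least $1/4$.*

We prove this through four lemmas. The first reduces the lower bounds to finding a parameter that small marginals barely detect.

**Definition 2.** *An $(s,\delta)$-hidden path on $q$ vertices is a smooth family $(K_\theta)_{\theta\in[1,2]}$ of precision matrices of models in one class $\mathcal M(G_0,\chi)$, where $G_0$ has $q$ vertices, such that:*

*(P1) $|u^\top\frac{d}{d\theta}\Sigma_\theta\,u|\le\delta\,u^\top\Sigma_\theta u$ whenever $u$ has at most $s$ nonzero entries;*

*(P2) some $z\ne0$ satisfies $z^\top K_{1+t}z\ge(1+t/2)\,z^\top K_1z$ for all $t\in[0,1]$.*

**Lemma 1.** *Suppose such a path exists with $\delta\le1$, $q\le p$, and $G_0$ of degree at most $d$. Then $N_s\ge c\,p^2/(q\delta\epsilon)^2$ for $\epsilon\le1/3000$.*

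*Proof.* We use Assouad's method. Take $m=\lfloor p/q\rfloor$ independent blocks with graph $G_0$, and let the remaining variables be independent standard Gaussians. Put $t=3000\epsilon/\sqrt m\le1$. Block $j$ has parameter $\theta_j$, where $\boldsymbol\theta$ is uniform on $\{1,1+t\}^m$.

By (P2), $K_1^{-1}K_{1+t}$ has an eigenvalue at least $1+t/2$, and its inverse has one at most $1-t/3$. By (3), parameter vectors that differ in $r$ blocks give laws at distance at least $\frac1{100}\min\{1,t\sqrt r/3\}$.

Given a successful learner with budget $N$, let $\widehat{\boldsymbol\theta}$ index the law in this family nearest to its output. With probability at least $2/3$, that law is within $2\epsilon$ of the truth, which forces $r\le m/25$. The expected fraction of wrong coordinates is thus at most $0.36$.

Integrating (P1) shows that, on a set $S$ of at most $s$ vertices in one block, the generalized eigenvalues of the two possible covariances lie in $[e^{-\delta t},e^{\delta t}]$. Since $e^x-1-x\le x^2$ for $|x|\le1$, the KL divergence of these marginals is at most $|S|\delta^2t^2/2$ in either direction.

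By the chain rule, flipping $\theta_j$ changes the law of the learner's transcript by a KL divergence of at most $\delta^2t^2/2$ times the expected budget spent in block $j$. For each $\boldsymbol\theta$, these expected budgets sum to at most $N$. Average over $j$ and $\boldsymbol\theta$, and apply the inequalities of Pinsker and Jensen. The expected fraction of wrong coordinates is at least
$$\tfrac12\Big(1-\sqrt{\delta^2t^2N/(4m)}\Big).$$
Therefore $N\ge cm/(\delta t)^2$. Finally, $m\ge p/(2q)$. □

We would like to hide the variance of a linear statistic $\ell^\top X$ that depends on many variables. Adding a multiple of $\ell\ell^\top$ to $K$ controls this variance, but it creates a large clique. We will confine $X$ near a subspace on which $\ell\ell^\top$ agrees with a *diagonal* quadratic form.

**Definition 3.** *Call an integer matrix $H$ with $q$ columns cubic if $H^\top H$ has diagonal entries at most $3$ and off-diagonal entries in $\{0,\pm1\}$, at most three of which are nonzero in each row.*

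*An $(s,\Gamma)$-hidden square, for $\Gamma\ge1$, consists of a cubic $H$, a diagonal matrix $D$ with $\|D\|\le1$, and a vector $\ell\in\mathcal C:=\ker H$, such that:*

*(H1) $x^\top Dx=(\ell^\top x)^2$ for all $x\in\mathcal C$;*

*(H2) for every $S$ with $|S|\le s$, some $z\in\mathcal C$ has $z_S=0$, $\ell^\top z=1$ and $\|z\|\le\Gamma$;*

*(H3) $\operatorname{dist}(x,\mathcal C)\le\Gamma\|Hx\|$ for all $x\in\mathbb R^q$.*

**Lemma 2.** *Given an $(s,\Gamma)$-hidden square, put $\lambda=(\chi/4)^{1/4}$ and suppose that $\lambda\ge13\Gamma^2$. Then*
$$K_\theta=2I+\lambda^4H^\top H+\theta\lambda D$$
*is an $(s,13\Gamma^2/\lambda)$-hidden path. Its graph has degree at most three, and its edge strengths are at least $1/4$.*

*Proof.* Taking $x=\ell$ in (H1) gives $\|\ell\|\le1$. Thus $R=D-\ell\ell^\top$ has norm at most $2$. By polarization, $y^\top Ry'=0$ for all $y,y'\in\mathcal C$. Define
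$$Q(x)=\|x\|^2+\tfrac12\lambda^4\|Hx\|^2\ge\lambda^2\|x\|\,\|Hx\|.$$
Write $x=y+w$ with $y\in\mathcal C$ and $w\perp\mathcal C$. Then $x^\top Rx=(x+y)^\top Rw$, so (H3) gives
$$\lambda|x^\top Rx|\le4\lambda\Gamma\|x\|\,\|Hx\|\le\frac{4\Gamma}{\lambda}Q(x). \tag{6}$$
Consequently,
$$x^\top K_\theta x=2Q(x)+\theta\lambda(\ell^\top x)^2+\theta\lambda\,x^\top Rx\ge Q(x).$$
In particular $K_\theta\succeq I$, so $\sigma_{\max}\le1$. The diagonal entries of $K_\theta$ are at most $2+3\lambda^4+2\lambda\le4\lambda^4=\chi$. Its nonzero off-diagonal entries are $\pm\lambda^4$. This proves membership in the class and the claims about degree and strength.

To prove (P1), let $u$ be supported on $S$ with $|S|\le s$, and take $z$ from (H2). Put $x=\Sigma_\theta u$ and $v=u^\top\Sigma_\theta u=x^\top K_\theta x$. Since $Q(x)\le v$, we have $\|x\|\le\sqrt v$ and $\|w\|\le\Gamma\sqrt{2v}/\lambda^2$. The supports of $u$ and $z$ are disjoint, so
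$$0=u^\top z=x^\top K_\theta z=2x^\top z+\theta\lambda\,\ell^\top x+\theta\lambda\,w^\top Rz.$$
It follows that
$$\lambda|\ell^\top x|\le2\Gamma\sqrt v+\frac{2\Gamma^2\sqrt{2v}}{\lambda}\le3\Gamma\sqrt v.$$
Now $\frac{d}{d\theta}\Sigma_\theta=-\lambda\Sigma_\theta D\Sigma_\theta$. Together with (6), this gives
$$\Big|u^\top\tfrac{d}{d\theta}\Sigma_\theta\,u\Big|\le\lambda(\ell^\top x)^2+\lambda|x^\top Rx|\le\frac{13\Gamma^2}{\lambda}\,v.$$
Finally, $z^\top K_\theta z=2\|z\|^2+\theta\lambda$ and $2\|z\|^2\le\lambda$, which proves (P2). □

Both of our constructions of hidden squares end with the following operation.

**Copying.** Consider a homogeneous linear system in which each equation has at most three terms, with coefficients $\pm1$. Replace a variable that has $m\ge1$ occurrences by a path of $m$ copies, and attach a further pendant copy to each of these. Impose equality along every edge of this tree, and use a different pendant copy in each original occurrence.

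The solutions of the old and new systems correspond bijectively. Each new variable lies in at most three equations and shares equations with at most three other variables. No two variables share two equations. The new coefficient matrix is therefore cubic.

**Lemma 3.** *For every $s\ge2$ there is an $(s,\Gamma)$-hidden square on $q\le s\,2^{C\sqrt{\log s}}$ variables with $\Gamma\le s^C$.*

*Proof.*

*Step 1: a tournament.* Let $T$ be the $0/1$ adjacency matrix of a tournament on $b$ vertices, so that $T+T^\top+I=\mathbf 1\mathbf 1^\top$. Suppose that $u,v\in\mathbb R^b$ satisfy
$$v=T(u-v). \tag{7}$$
With $x=u-v$ we have $v=Tx$ and $u=(T+I)x$. Hence
$$\sum_iu_i^2-\sum_iv_i^2=x^\top(2T+I)x=\Big(\sum_iu_i-\sum_iv_i\Big)^2. \tag{8}$$

Let $\gamma$ be a sufficiently small absolute constant that is a power of two. Let $b$ be any sufficiently large power of two, and put $\tau=\gamma b$. We claim that $T$ can be chosen with the following property.

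(∗) For every $S\subseteq[b]$ with $|S|<\tau$, some solution of (7) has $u_S=v_S=0$, $\sum u_i-\sum v_i=1$, and all entries at most $\sqrt b$ in absolute value.

Choose $T$ uniformly at random. It suffices to consider $|S|=\tau-1$. Let $Y$ have the rows $2T_{i,S^c}-\mathbf 1^\top$ for $i\in S$, followed by the row $\mathbf 1^\top$. Multiplying its columns by independent signs preserves its singular values and makes all its entries independent signs.

By (4), the least singular value of $Y^\top$ is at least $\sqrt b/2$, except with probability $2e^{-cb}$. There are at most $(e/\gamma)^{\gamma b}$ sets $S$. For small $\gamma$ and large $b$, some $T$ therefore works for all of them.

For that $T$, solve $Yx_{S^c}=(-1,\dots,-1,1)^\top$ with $x_S=0$ and $\|x\|\le2\sqrt{\tau/b}\le1$. Then $\mathbf 1^\top x=1$ and $(Tx)_S=0$. The vectors $u=(T+I)x$ and $v=Tx$ have entries bounded by $\|x\|_1\le\sqrt b$. This proves (∗).

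*Step 2: concatenation.* Take a complete $2b$-ary tree of height $h$, with a variable $w_i$ at each of its $n=(2b)^h$ leaves. The *value* of a leaf is its variable. If the children of a node have values $(u,v)$, the node has value $\sum u_i-\sum v_i$.

Impose (7) at every internal node. We call these equations *checks*. Each has the form $\sum_ig_iw_i=0$, with $g_i\in\{0,\pm1\}$ and $i$ ranging over the leaves below the node. By (8) and induction, every solution satisfies
$$(\text{value of the root})^2=\sum_i\varepsilon_iw_i^2 \tag{9}$$
for fixed signs $\varepsilon_i$. We also have the following property.

(∗∗) If fewer than $\tau^j$ leaves of a subtree of height $j$ are marked, its checks have a solution with root value $1$ that vanishes on the marked leaves and has entries bounded by $b^{j/2}$.

This is clear for $j=0$. For $j>0$, fewer than $\tau$ children have $\tau^{j-1}$ or more marks below them. Use (∗) to assign these children the value zero, and set all their leaves to zero. In every other child, scale the solution given by induction to the assigned value.

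*Step 3: short equations.* For each check, identify the leaves below its node with the vertices of a hypercube. Orient the edges of the cube and give each a new variable $\phi_e$. Replace the check by the flow equations
$$g_iw_i=\sum_{e\text{ leaving }i}\phi_e-\sum_{e\text{ entering }i}\phi_e \tag{10}$$
at all vertices of the cube. Their sum is the check. Conversely, any demands that sum to zero on a connected graph can be routed along a spanning tree, with each flow bounded by the $\ell_1$ norm of the demands.

There are $hbn$ equations (10), each with at most $r=1+\log_2n$ terms. Replace each equation $t_1+\dots+t_m=0$ by
$$y_1=t_1,\qquad y_j=y_{j-1}+t_j\quad(2\le j\le m),\qquad y_m=0,$$
using new variables $y_j$. Then apply the copying operation. This gives a cubic $H$ with $q=O(hbnr)$ columns. On $\ker H$, each variable equals a signed sum of at most $r$ leaf and flow variables.

Let $D$ carry the sign $\varepsilon_i$ on one copy of each $w_i$, and zero elsewhere. Let $\ell\in\ker H$ represent the value of the root. Then (9) is (H1).

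*Step 4: proof of (H2).* Assume that $2sr<\tau^h$. To make $s$ given variables vanish, it suffices to make at most $sr$ leaf and flow variables vanish. Mark those leaves, and delete those flow edges from their cubes.

In each cube, also mark all vertices of every remaining component that contains at most half the cube. By the edge-isoperimetric inequality for the hypercube, such a component has at least as many boundary edges as vertices. Each deleted edge borders at most two components. Hence at most $2sr$ leaves are marked in total.

Take $w$ from (∗∗). In each cube, the demands $g_iw_i$ sum to zero and vanish outside at most one remaining component. Route them along a spanning tree of that component, and set all other flows to zero. The resulting vector $z$ satisfies (H2), with entries bounded by $rn^{3/2}$.

*Step 5: proof of (H3).* Suppose that $\|Hx\|=\eta$, and call a quantity *small* if it is at most $n^C\eta$ in absolute value. All copies of a variable differ by small amounts, so we first make them equal.

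Adding the partial-sum equations shows that each $y_j$ differs by a small amount from the sum it represents. It also shows that (10) holds up to small errors. Summing over each cube then shows that every check has a small error.

At a node with error vector $\xi=v-T(u-v)$, subtract $\xi_i$ from both $u_i$ and $v_i$, for each $i$. This repairs the node's checks and leaves its value unchanged. To carry out the change, subtract in each child's subtree the appropriate multiple of the solution (∗∗) with no marks. No other check is affected. Doing this at every node moves each leaf by at most $h\sqrt n$ times the largest check error, which is small.

The errors in (10) are now small and sum to zero on each cube. Remove them by small flows along spanning trees, and recompute the partial sums and copies. We have reached $\ker H$ by a small change. Thus (H2) and (H3) hold with $\Gamma\le n^C$.

*Step 6: parameters.* Choose $b=\Theta(2^{\sqrt{\log_2s}})$, with a large enough implied constant. Let $h$ be the least height with $\tau^h>2sr$. Then $h=O(\sqrt{\log s})$, $r=O(\log s)$ and $\tau^h\le2sr\tau$. Therefore $n=(2/\gamma)^h\tau^h$ and $q$ are both at most $s\,2^{O(\sqrt{\log s})}$, and $\Gamma\le s^C$. □

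If we give up control of $\Gamma$, fewer variables suffice.

**Lemma 4.** *For every $s\ge4$ there is an $(s,\Gamma)$-hidden square on $O(s\log s\log\log s)$ variables, for some finite $\Gamma=\Gamma(s)$.*

*Proof.* Put $n=s+1$. Fast polynomial multiplication [21], [22] gives, for real polynomials $f,g$ of degree less than $n$, a bilinear identity
$$fg=\sum_ja_j(f)\,b_j(g)\,c_j.$$
It has $O(n\log n)$ terms, and the $c_j$ are fixed polynomials. All the linear forms $a_j,b_j$ can be computed from the coefficients with $O(n\log n\log\log n)$ additions and subtractions.

Set $g=f$, and also compute $a_j(f)\pm b_j(f)$. Assign a variable to every coefficient of $f$ and to every intermediate result of these additions and subtractions. Write one equation per operation and apply copying. The solutions are parametrized by $f$, and each variable is an integer linear form in its coefficients.

Fix a transcendental real number $\omega$. On the solution space,
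$$f(\omega)^2=\tfrac14\sum_jc_j(\omega)\big[(a_j(f)+b_j(f))^2-(a_j(f)-b_j(f))^2\big].$$
After scaling by a positive constant, this is (H1) with $\|D\|\le1$.

Any $s<n$ integer linear forms vanish on some nonzero rational polynomial $f$, and $f(\omega)\ne0$. There are finitely many sets $S$, so (H2) holds with a finite $\Gamma$. Property (H3) holds for every matrix with some finite constant. □

*Proof of Theorem 3.*

*Parts (b) and (c).* For the upper bound, apply Theorem 2 with $n_i=\lceil Cdp\sqrt\chi/\epsilon^2\rceil$. The width is at most $d+1$, and the cost is $O(d^2p^2\sqrt\chi/\epsilon^2)$.

For the lower bound, take the hidden square from Lemma 3 in case (b), and from Lemma 4 in case (c). The hypotheses ensure that $q\le p$. If $(\chi/4)^{1/4}\ge13\Gamma^2$, Lemmas 1 and 2 give
$$N_s\ge\frac{c\,p^2\sqrt\chi}{q^2\Gamma^4\epsilon^2}. \tag{11}$$
Otherwise $\sqrt\chi\le338\,\Gamma^4$. The single-vertex path $K_\theta=\theta$ is $(s,1)$-hidden, so Lemma 1 gives $N_s\ge cp^2/\epsilon^2$, which again implies (11). In case (b), $q^2\Gamma^4\le s^C$. In case (c), $q$ and $\Gamma$ depend only on $s$.

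*Part (a), lower bound.* On $d+1$ vertices, take $K_\theta=I+\theta a\mathbf 1\mathbf 1^\top$ with $a=\chi/3\ge1$. These models satisfy $\sigma_{\max}\le1$ and $k_{\max}\le\chi$, and (P2) holds with $z=e_1$.

A vector $u$ with at most $d$ nonzero entries has some $u_j=0$. Then
$$0=u^\top\Sigma_\theta K_\theta e_j=u^\top\Sigma_\theta e_j+\theta a\,u^\top\Sigma_\theta\mathbf 1.$$
By Cauchy–Schwarz, $a(u^\top\Sigma_\theta\mathbf 1)^2\le a^{-1}u^\top\Sigma_\theta u$. This is (P1) with $\delta=1/a$, and Lemma 1 applies.

*Part (a), upper bound.* Let $\|\cdot\|_G$ be the Frobenius norm restricted to the diagonal and the edges. For two models in $\mathcal M(G,\chi)$, put $\Delta=K'-K$. Both precision matrices have norm at most $(d+1)\chi$, so
$$\frac{\|\Delta\|_F^2}{(d+1)^2\chi^2}\le\operatorname{tr}(\Delta\Sigma\Delta\Sigma')=2J=\operatorname{tr}\big(\Delta(\Sigma-\Sigma')\big)\le\|\Delta\|_F\,\|\Sigma-\Sigma'\|_G.$$
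Hence $2J\le(d+1)^2\chi^2\|\Sigma-\Sigma'\|_G^2$.

Measure every vertex and every edge $n$ times, at cost at most $p(d+1)n$. The empirical moments satisfy $\mathbb E\|\widehat\Sigma-\Sigma\|_G^2\le2p(d+1)/n$. Return a model in the compact class $\mathcal M(G,\chi)$ that minimizes $\|\Sigma'-\widehat\Sigma\|_G$. Then $\|\Sigma'-\Sigma\|_G\le2\|\widehat\Sigma-\Sigma\|_G$, and by Markov's inequality $n=O(d^3p\chi^2/\epsilon^2)$ suffices. □

**Comparison with Graph Selection.** The models in Lemma 2 share all their off-diagonal precision entries. Their graph can be found from measurements of four variables at a cost independent of $\chi$. The endpoints of the path are at total variation distance at least $1/300$, yet each pair of corresponding marginals on $s$ variables has $J=O(s\Gamma^4/\sqrt\chi)$. Thus the exponent $1/2$ in Theorem 1 cannot be lowered, even if neighborhoods are replaced by all sets of $s$ variables.

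**Comparison with Complete Samples.** Complete samples learn the model with $O(dp^2/\epsilon^2)$ scalars [9]. For fixed $s>d$, limiting synchronization multiplies this rate by $\Theta(\sqrt\chi)$. By part (b), a condition number polynomial in $p$ already forces a polynomial gap at width $p^{1-o(1)}$. Algorithm 1 fixes its measurements once the graph is known, so further adaptivity cannot improve the exponent.

## VII. Conclusion

The graph of a sparse Gaussian model can be learned from small groups of variables regardless of conditioning, but its distribution cannot. Observing whole neighborhoods lowers the dependence on the condition number from $\chi^2$ to $\sqrt\chi$. Wider measurements do not lower the exponent again until their size is nearly linear in $p$.

Two questions remain open. We have not determined the exact dependence on $s$ in Theorem 3(b). We also do not know whether the square-root law persists up to width $cp$, which would follow from a hidden square on $O(s)$ variables.
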